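\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\rea{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{Global Regulation of Uncertain Fuel Cell/Boost Converter Systems and Other Stable Nonlinear Plants: An Exact Solvability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much must be known about a fuel cell for one controller to regulate the voltage of its boost converter from all initial conditions? We study this question for every compact family of open-loop stable nonlinear plants with bounded inputs, allowing non-monotone steady-state maps. The controllers are continuous, time-invariant and of any order, with state confined to a compact convex set. For any open specification of the steady state, we prove that global convergence to an acceptable equilibrium is achievable {\em if and only if} the projection of the unacceptable operating points onto the input set is stably inessential, a condition in stable cohomotopy. Unwanted equilibria are therefore the only obstacle. With $m$ inputs and $p$ measurements, order $\max\{m,p+4\}+1$ suffices, however many parameters are unknown. For exponentially stable single-input plants, every such controller can be replaced by {\em one integrator} that has the same equilibria and makes all trajectories approach them. For fuel cells feeding a resistive load, with independent uncertainties, exact voltage regulation is possible if and only if the set point lies between an explicit min-max and an explicit max-min. If the sets of polarization curves are connected, this limit also binds every locally Lipschitz controller, adaptive or not, that keeps the loop uniformly ultimately bounded. The condition can fail even though every admissible cell is able to supply the load.
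\end{abstract}

\section{Introduction}
A fuel cell is usually connected to its load through a boost converter, whose controller must hold the output voltage at a set point. Cisneros {\em et al.} \cite{CIS} showed that the PI passivity-based controller (PI-PBC) of \cite{HER} does this from all initial conditions when the plant is known, and gave an adaptive version for unknown resistances. Beltr\'an {\em et al.} \cite{BEL} added on-line estimation of the polarization curve, and proved asymptotic stability under excitation and non-singularity assumptions. One would like a global guarantee that covers all the curves a cell may exhibit. Three features of the problem stand in the way.
\begin{itemize}
\item The polarization curve is monotone, but the delivered power is not. A set point may correspond to two equilibria, or to none.
\item The curves of different admissible cells may cross. At a crossing, no steady-state measurement tells them apart.
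\item The duty ratio is bounded, and the controller must recover from any state in which a disturbance leaves it.
\end{itemize}

In this paper we determine {\em when a continuous controller with a global guarantee exists}. The answer depends on the converter only through its open-loop stability and its steady-state characteristics, so we give it for general stable nonlinear plants.

The existing theory for such plants mostly provides sufficient conditions. Low-gain integral control works if the steady-state map is strongly monotone \cite{DESLIN} or generates a contracting flow \cite{SIM}; neither holds across the maximum power point. Robustness of the PI-PBC to wrong parameters is studied in \cite{ZON}, and exact gain conditions for PID control of a class of second-order systems are given in \cite{ZHA}. On the side of necessity, Morari's determinant condition \cite{MOR} restricts linear controllers with integral action, and its local consequences for plants with several equilibria are discussed in \cite{LOV}. Topological obstructions to continuous stabilization go back to Brockett \cite{BRO} and to Coron \cite{COR}, who used stable homotopy groups. See \cite{KVAKOD} for extensions to sets, and \cite{BELKO} for the role of the state space of a dynamic controller. Our necessity argument belongs to this tradition. The notion of essential map that it uses is classical \cite{HOL}, and also characterizes robust solvability of equations \cite{FRAKRC}.

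The main new point is that the obstruction we identify is {\em complete}. A controller without unwanted equilibria may still have limit cycles or other recurrent motions. We show that all of them can be removed with one additional state. The contributions are the following; all concern controllers whose state is confined to a compact convex set, unless stated otherwise.
\begin{itemize}
\item A necessary and sufficient condition for global convergence to an acceptable equilibrium, for any compact family of stable plants and any open specification, with a bound on the controller order (Proposition \ref{pro1}).
\item An extension of the necessity to ultimately bounded loops with unconfined controller state, under a retraction hypothesis (Proposition \ref{pro2}).
\item For exponentially stable single-input plants and arbitrary specifications, a proof that one integrator achieves whatever a controller of any order can (Proposition \ref{pro3}).
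\item The exact range of voltages to which a fuel cell system with independent uncertainties can be regulated (Proposition \ref{pro4}).
\end{itemize}
Proposition \ref{pro1} asserts convergence, not Lyapunov stability, and it covers any positive tolerance but not zero tolerance. Propositions \ref{pro3} and \ref{pro4} do cover exact regulation.

Section \ref{sec2} describes the plants and the control objective. The solvability condition is proved in Section \ref{sec3}. Section \ref{sec4} treats integral control and the fuel cell system. Examples are given in Section \ref{sec5}, and Section \ref{sec6} closes with open questions.

\section{System description}
\label{sec2}
\subsection{The fuel cell/boost converter system}
Consider $m\ge1$ stacks, each connected by a boost converter to a common load:
\begin{equation}\label{fc}
C_j\dot v_j=d_j(v_j)-i_j,\qquad L_j\dot i_j=v_j-r_ji_j-u_jv_o,\qquad C\dot v_o=\sum_{j=1}^m u_ji_j-Gv_o .
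\end{equation}
Here $v_j$ is a stack voltage, $i_j$ an inductor current, $v_o$ the output voltage and $1-u_j$ a duty ratio. The input $u$ takes values in a box $U\subset[0,1]^m$ with non-empty interior, and $C_j,L_j,C$ are positive constants. For $m=1$ this is the model of \cite{CIS}.

The inverse polarization curve $d_j$ belongs to a set $\mathcal D_j$ of non-increasing, $\ell$-Lipschitz functions $\rea\to[0,\infty)$, compact under locally uniform convergence. An example is the set of inverses of the Larminie--Dicks curves \cite{LARDIC}
$$
i\mapsto c_1-c_2\ln i-c_3i-c_5e^{c_4i},
$$
with non-negative parameters in a compact set on which $c_2,c_3>0$. The resistances $r_j\in[\underline r_j,\overline r_j]$ and the conductance $G\in[\underline G,\overline G]$ have positive lower bounds. The uncertainties are {\em independent}: $\theta=(d,r,G)$ ranges over the product $\Theta$ of all these sets. The whole state may be measured.

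\subsection{The class of plants}
More generally, consider
\begin{equation}\label{plant}
\dot x=f_\theta(x,u),\qquad y=h_\theta(x)\in\rea^p,\qquad u\in U\subset\rea^m,\qquad\theta\in\Theta .
\end{equation}
The set $U$ is a convex body (compact and convex, with non-empty interior), and $\Theta$ is a compact metric space. The maps $f,h$ are continuous in all arguments and locally Lipschitz in $(x,u)$, uniformly in $\theta$. We write $\varphi^\theta_t(x,u)$ for the flow under a constant input.

\begin{assumption}\em\label{ass1}
(i) For all measurable inputs, solutions exist for all $t\ge0$ and eventually remain in one compact set $\mathcal K$, independent of $\theta$. (ii) $\varphi^\theta_t(x,u)\to\pi_\theta(u)$ as $t\to\infty$, uniformly in $\theta$, in $u$, and in $x$ on bounded sets.
\end{assumption}

Thus $\pi_\theta(u)$ is the unique equilibrium, and it is continuous in $(\theta,u)$. The {\em characteristic} of the plant and the set of {\em operating points} are
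$$
Y_\theta(u):=h_\theta(\pi_\theta(u)),\qquad \mathcal X:=\{(u,Y_\theta(u)):\theta\in\Theta,\ u\in U\}.
$$
The following exponential stability property is needed only in Section \ref{sec4}.

\begin{assumption}\em\label{ass2}
The maps $h_\theta$ are $\ell_h$-Lipschitz. There are $c,\lambda>0$ such that, for all $\theta$ and all locally Lipschitz inputs, $\tilde x:=x-\pi_\theta(u)$ satisfies
$$
|\tilde x(t)|\le ce^{-\lambda t}|\tilde x(0)|+c\int_0^te^{-\lambda(t-s)}|\dot u(s)|\,ds .
$$
\end{assumption}

The next lemma is a standard fact about slowly varying inputs, cf. \cite{KEL}.

\begin{lemma}\em\label{lem1}
Let Assumption \ref{ass1} hold. For each $\eta>0$ there is $\epsilon_0>0$ such that $\limsup_{t\to\infty}|y-Y_\theta(u)|\le\eta$ for every $\theta$, every initial state and every $\epsilon_0$-Lipschitz input. Moreover, $u(t)\to\bar u$ implies $x(t)\to\pi_\theta(\bar u)$.
\end{lemma}
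\begin{proof}
Given $\eta'>0$, choose $T$ with $|\varphi^\theta_T(x,u)-\pi_\theta(u)|\le\eta'$ for all $x\in\mathcal K$, $u$ and $\theta$. For large $t$, Gronwall's inequality gives
$$
|x(t)-\varphi_T^\theta(x(t-T),u(t))|\le c_T\sup_{t-T\le s\le t}|u(s)-u(t)|,
$$
where $c_T$ depends only on $T$ and the family. Both claims follow, since $h$ is uniformly continuous on compact sets.
\end{proof}

\begin{lemma}\em\label{lem2}
System \eqref{fc}, with $y=x$, satisfies Assumptions \ref{ass1} and \ref{ass2}. For any non-negative, non-increasing, $\ell$-Lipschitz curves, in $\mathcal D_j$ or not, it has a unique equilibrium, which is continuous in $u$ and in the curves (in the supremum norm). The equilibrium output voltage $V_\theta(u)$ is non-decreasing in each $d_j$, and non-increasing in each $r_j$ and in $G$.
\end{lemma}
\begin{proof}
Let $J_j(w)\ge0$ be the unique solution of $J=d_j(w+r_jJ)$. It is continuous, non-decreasing in $d_j$, and non-increasing in $w$ and $r_j$. The equilibrium equations reduce to $Gv_o=\sum_ju_jJ_j(u_jv_o)$. This gives existence, uniqueness and the monotonicity claims.

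Let $\xi(t)$ be any locally Lipschitz curve, and denote the components of $x-\xi$ by $\tilde v_j,\tilde i_j,\tilde v_o$. The increment of $d_j$ equals $-a_j(t)\tilde v_j$ with $a_j\in[0,\ell]$. Put
$$
W:=\tfrac12\sum_j(C_j\tilde v_j^2+L_j\tilde i_j^2)+\tfrac12C\tilde v_o^2-\mu\sum_jC_jL_j\tilde v_j\tilde i_j .
$$
Up to a term bounded by a constant times $|x-\xi|\,|f_\theta(\xi,u)-\dot\xi|$, its derivative is
$$
-\sum_j(a_j\tilde v_j^2+r_j\tilde i_j^2)-G\tilde v_o^2+\mu\sum_j\big[-C_j\tilde v_j^2+L_j\tilde i_j^2+(L_ja_j+C_jr_j)\tilde v_j\tilde i_j+C_ju_j\tilde v_j\tilde v_o\big].
$$
For small $\mu>0$, $W$ is positive definite and this form is negative definite, uniformly in the data. Hence
$$
|x(t)-\xi(t)|\le c_0e^{-\lambda t}|x(0)-\xi(0)|+c_0\int_0^te^{-\lambda(t-s)}|f_\theta(\xi,u)-\dot\xi|\,ds .
$$
The choices $\xi=0$ and $\xi=\pi_\theta(u)$, with $u$ constant in the latter, give Assumption \ref{ass1}. Taking for $\xi$ the equilibrium for another input or other curves shows that the equilibrium is Lipschitz in these data. Finally, $\xi(t)=\pi_\theta(u(t))$ gives Assumption \ref{ass2}.
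\end{proof}

\subsection{Controllers and control objective}
A controller of order $N$ is a system
\begin{equation}\label{con}
\dot z=g(z,y),\qquad u=k(z,y)\in U,
\end{equation}
with $g,k$ continuous. It may depend on the family but not on $\theta$. It is {\em confined} if $z$ lives in a convex body $Z\subset\rea^N$, with $g(z,y)$ in the tangent cone of $Z$ at $z$ for every $y$. Integrators with anti-windup limits and estimators with smooth projection are of this kind. The {\em rest set} of the controller is
$$
S:=\{(u,y): g(z,y)=0\text{ and }k(z,y)=u\text{ for some }z\}.
$$
It is closed if the controller is confined. The loop with plant $\theta$ has an equilibrium with input $u$ exactly when $(u,Y_\theta(u))\in S$.

A {\em specification} assigns to each $\theta$ a set $\mathcal A_\theta\subset U$ of acceptable constant inputs. It is {\em open} if $\{(\theta,u):u\in\mathcal A_\theta\}$ is open in $\Theta\times U$. Voltage tolerances, strict current limits, and operation within a given fraction of the maximum power are open specifications. The {\em bad set} is
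\begin{equation}\label{bad}
B:=\{(u,Y_\theta(u)):\theta\in\Theta,\ u\notin\mathcal A_\theta\}.
\end{equation}
It is compact for an open specification.

A controller {\em regulates globally} if, for every $\theta$ and all initial states of plant and controller, $x-\pi_\theta(u)\to0$ and all limit points of $u(t)$ lie in $\mathcal A_\theta$. It is {\em sound} if all closed-loop equilibria are acceptable, that is, if $S\cap B=\emptyset$. Global regulation implies soundness, because an equilibrium is a trajectory.

\section{Solvability Condition: General Case}
\label{sec3}
\subsection{The obstruction}
For $N\ge0$ let $D:=U\times[-1,1]^N$ and $n:=m+N$. Denote by $\zeta_u$ the first $m$ components of $\zeta\in D$. For a compact set $B\subset U\times\rea^p$, put
$$
\hat B:=\{(\zeta,y)\in D\times\rea^p:(\zeta_u,y)\in B\}.
$$

\begin{definition}\label{def1}
The set $B$ is {\em $N$-inessential} if there is a continuous $\rho:\hat B\to\partial D$ with $\rho(\zeta,y)=\zeta$ whenever $\zeta\in\partial D$. It is {\em stably inessential} if this holds for some $N$.
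\end{definition}

For $m=1$ and $N=0$, the definition says that $B$ splits into two disjoint closed parts, each avoiding one end of the input range. The definition is unchanged if $U$ or the cube is replaced by a homeomorphic convex body.

\begin{fact}\em\label{fac1}
Suppose that $s=(s_u,s_y):U\to B$ is continuous and that $s_u$ is the identity on $\partial U$. Then $B$ is not stably inessential.
\end{fact}
Indeed, $(u,z)\mapsto\rho((s_u(u),z),s_y(u))$ would retract $D$ onto $\partial D$.

\begin{lemma}\em\label{lem3}
If the rest set of a confined controller of order $N$ misses a compact set $B$, then $B$ is $N$-inessential.
\end{lemma}
\begin{proof}
Take $D=U\times Z$, translated so that $0$ is an interior point. For $\zeta=(u,z)$ let
\begin{equation}\label{Phi}
\Phi(\zeta,y):=(u-k(z,y),\,-g(z,y)).
\end{equation}
This map has no zero on $\hat B$, and $-\Phi$ is in the tangent cone of $D$. If $\zeta\in\partial D$ and $a$ is an outer normal there, then $a^\top\Phi\ge0$ and $a^\top\zeta>0$. So $(1-s)\Phi+s\zeta$, $s\in[0,1]$, is a homotopy without zeros on the part of $\hat B$ where $\zeta\in\partial D$. By Borsuk's homotopy extension theorem, the map $\zeta$ extends from that part to a map $\hat B\to\rea^n\setminus\{0\}$. Radial projection onto $\partial D$ gives $\rho$.
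\end{proof}

The next lemma bounds the number of dimensions that must be added.

\begin{lemma}\em\label{lem4}
A stably inessential set is $N$-inessential for $m+N=\max\{m,p+4\}$.
\end{lemma}
\begin{proof}
We may take $U$ to be a cube. Let $B$ be $N_0$-inessential. Extend $\rho$ by $\zeta$ on $\partial D\times\rea^p$, and then to a neighborhood, which is possible because $\partial D$ is a sphere. Hence $B$ lies in an $N_0$-inessential finite union of grid cubes $P$. Let $P_0$ be the part of $P$ over $\partial U$. Let $\omega$ be the class of the projection $P/P_0\to U/\partial U$ in the stable cohomotopy group $\pi_s^m(P,P_0)$.

For any $N$, let $\hat P_0$ be the part of $\hat P$ over $\partial D$, and let $f_N:\hat P_0\to\partial D$ be the projection. Consider the exact sequence
$$
\pi_s^{n-1}(\hat P)\longrightarrow\pi_s^{n-1}(\hat P_0)\longrightarrow\pi_s^n(\hat P,\hat P_0).
$$
By naturality, $[f_N]$ is sent to the class of $\hat P/\hat P_0\to D/\partial D$, up to sign. This is the $N$-fold suspension of $\omega$. Since $f_{N_0}$ extends to $\hat P$, we have $\omega=0$. Therefore, for every $N$, $[f_N]$ is the restriction of a stable class on $\hat P$.

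By the suspension theorem \cite[Sec. 8.5]{SPA}, homotopy classes of maps from a complex of dimension at most $2(n-1)-2$ to the $(n-1)$-sphere correspond bijectively to stable classes. Since $\dim\hat P\le n+p$, this applies when $n\ge p+4$. Then $f_N$ is homotopic to the restriction of a map on $\hat P$, and so it extends.
\end{proof}

\subsection{Main result}
\begin{proposition}\em\label{pro1}
Consider the family \eqref{plant} under Assumption \ref{ass1}, with an open specification. The following are equivalent.
\begin{itemize}
\item[(a)] Some confined controller is sound.
\item[(b)] The bad set \eqref{bad} is stably inessential.
\item[(c)] There is a confined Lipschitz controller of order $\max\{m,p+4\}+1$, with $u=k(z)$, such that for every $\theta$ and all initial conditions the closed-loop state converges to an equilibrium whose input lies in $\mathcal A_\theta$.
\end{itemize}
With the controller in (c), convergence to an acceptable input persists under sufficiently small bounded measurement noise.
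\end{proposition}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Lemma \ref{lem3}. Assume (b). We may suppose $B\ne\emptyset$, since otherwise a constant input works. By Lemma \ref{lem4} we take $n=\max\{m,p+4\}$.

The idea is to build a vector field that cannot stop at a bad operating point, and to use its own motion as a clock. The clock triggers test pulses in the input. The pulses are too short to disturb the motion, and one of them always reaches a region in which the controller halts.

\smallskip
{\em Step 1: a field that cannot stop near $B$.} Let $\alpha:\partial D\to\partial D$ be continuous and without fixed points. If $\alpha(\rho(\zeta,y))=\zeta$, then $\zeta\in\partial D$, so that $\rho(\zeta,y)=\zeta$ and $\alpha(\zeta)=\zeta$. Thus $\alpha\circ\rho-\zeta$ has no zero on $\hat B$. Approximate $\alpha\circ\rho$ uniformly on $\hat B$ by a Lipschitz map defined on $D\times\rea^p$, and project it onto $D$. Calling the result $\phi$, we obtain a bounded Lipschitz field
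$$
\psi(\zeta,y):=\phi(\zeta,y)-\zeta,
$$
which lies in the tangent cone of $D$ and has no zero on $\hat B$. Let
$$
\beta(u,y):=\dist((u,y),B),\qquad\beta_\theta(u):=\beta(u,Y_\theta(u)).
$$
There are $\delta,c_1>0$ such that
\begin{equation}\label{speed}
\beta(\zeta_u,y)\le4\delta\quad\Longrightarrow\quad|\psi(\zeta,y)|\ge c_1 .
\end{equation}
By Brouwer's theorem, $\zeta\mapsto\phi(\zeta,Y_\theta(\zeta_u))$ has a fixed point, at which $\beta_\theta(\zeta_u)>4\delta$. Since $\Theta$ is compact, there are finitely many {\em test inputs} $u^0,\dots,u^{q-1}$ with
\begin{equation}\label{test}
\max_j\beta_\theta(u^j)>4\delta\qquad\text{for every }\theta .
\end{equation}

{\em Step 2: a clock.} Let $\mathcal C$ be the set of curves $\zeta:[0,1]\to D$ that satisfy, for some $\theta$,
$$
\zeta'=\psi(\zeta,Y_\theta(\zeta_u)),\qquad\beta_\theta(\zeta_u)\le4\delta\qquad\text{on }[0,1].
$$
Their derivatives are uniformly bounded and equicontinuous, and $|\zeta'|\ge c_1$ by \eqref{speed}. We claim that, for some integer $M$, the Lipschitz function
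$$
\sigma(\zeta):=n^{-1/2}\dist(M\zeta,\mathbb Z^n)\in[0,1]
$$
is non-constant along every curve of $\mathcal C$. Otherwise, for each $M$ there is $\zeta_M\in\mathcal C$ along which it is constant. After translation by integer vectors, a subsequence of the curves $s\mapsto M\zeta_M(s/M)$ converges locally uniformly to a ray $a+sb$, $s\ge0$, with $|b|\ge c_1$. This ray has constant distance to $\mathbb Z^n$. It is thus covered by countably many spheres, each of which meets it in at most two points. This is impossible.

Fix such a $\sigma$. For $z=(\zeta,w)\in D\times[0,1]$ define
$$
g_0(z,y):=(\psi(\zeta,y),\ \sigma(\zeta)-w).
$$

{\em Step 3: test pulses.} For an integer $\nu\ge2$ and $l=0,\dots,\nu$, let
$$
a_\nu(s):=\min\{1,(\nu|s|-1)^+\},\qquad b_{\nu,l}(w):=(1-\nu^4|w-l/\nu|)^+,
$$
$$
k_\nu(z):=\zeta_u+a_\nu(\sigma(\zeta)-w)\sum_{l=0}^\nu b_{\nu,l}(w)\,(u^{l\bmod q}-\zeta_u).
$$
The functions $b_{\nu,l}$ have disjoint supports, so $k_\nu$ is Lipschitz with values in $U$.

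{\em Claim.} For $\nu$ large, there are no $\theta$, Lipschitz curve $z:[0,1]\to D\times[0,1]$ and measurable $y$ such that, almost everywhere,
\begin{equation}\label{claim}
z'=g_0(z,y),\qquad|y-Y_\theta(k_\nu(z))|\le1/\nu,\qquad\beta_\theta(k_\nu(z))\le4\delta .
\end{equation}

Suppose that $(\theta_\nu,z_\nu,y_\nu)$ satisfy \eqref{claim} for infinitely many $\nu$. By continuity, the last inequality holds everywhere. The curves $z_\nu$ are uniformly Lipschitz. Hence $w_\nu'=\sigma(\zeta_\nu)-w_\nu$ is Lipschitz with a constant $M_1>0$ independent of $\nu$.

Let $E_\nu$ be the set of times at which $k_\nu(z_\nu)\ne\zeta_{\nu,u}$. At these times $|w_\nu'|>1/\nu$, and $w_\nu$ lies in the union of the supports of the $b_{\nu,l}$, which has measure at most $2(\nu+1)\nu^{-4}$. Split $[0,1]$ into $\lceil2M_1\nu\rceil$ equal intervals. On an interval that meets $E_\nu$, the derivative $w_\nu'$ has constant sign and $|w_\nu'|\ge1/(2\nu)$. Therefore
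$$
|E_\nu|\le\lceil2M_1\nu\rceil\cdot2\nu\cdot2(\nu+1)\nu^{-4}\longrightarrow0 .
$$

Along a subsequence, $\theta_\nu\to\theta$ and $z_\nu\to(\zeta,w)$ uniformly. Off $E_\nu$ we have $|y_\nu-Y_{\theta_\nu}(\zeta_{\nu,u})|\le1/\nu$ almost everywhere, and $\beta_{\theta_\nu}(\zeta_{\nu,u})\le4\delta$. Since $\psi$ is bounded and $|E_\nu|\to0$, passing to the limit in the integral equation shows that $\zeta\in\mathcal C$. Also $w'=\sigma(\zeta)-w$, and $w_\nu'\to w'$ uniformly.

If $w'$ vanished identically, $\sigma(\zeta)$ would be constant, contrary to Step 2. So there is an interval on which $|w'_\nu|$ is bounded below by a fixed positive number for all large $\nu$. On this interval $a_\nu(w'_\nu)=1$, and $w_\nu$ passes through at least $q$ consecutive points $l/\nu$, once $\nu$ is large. Thus $k_\nu(z_\nu)$ takes all the values $u^0,\dots,u^{q-1}$. This contradicts \eqref{test} and \eqref{claim}, and proves the claim.

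\smallskip
{\em Step 4: the controller.} Fix $\nu$ as in the claim. Put $k:=k_\nu$ and $\eta:=\min\{\delta,1/\nu\}$, and consider
\begin{equation}\label{final}
\dot z=\epsilon\kappa\,g_0(z,y),\qquad\kappa:=(2\delta-\beta(k(z),y))^+,\qquad u=k(z).
\end{equation}
This controller is Lipschitz, is confined to $D\times[0,1]$ and has order $n+1$. Whatever it measures, $|\dot u|$ is at most a fixed constant times $\epsilon$. By Lemma \ref{lem1} we can choose $\epsilon$, independently of $\theta$, so that $\limsup|h_\theta(x)-Y_\theta(u)|\le\eta/3$. Allow $y$ to differ from $h_\theta(x)$ by measurable noise of size at most $\eta/3$. Then $|y-Y_\theta(u)|\le\eta$ from some time $t_0$ on.

Let $\tau(t):=\int_{t_0}^t\epsilon\kappa\,ds$, and suppose that $\tau$ reaches $1$. The state $z$ is constant wherever $\tau$ is, and as a function of $\tau$ it satisfies $z'=g_0(z,y)$ almost everywhere. For almost every $\tau$ we have $\kappa>0$ at the corresponding time, and hence $\beta_\theta(u)\le2\delta+\eta\le4\delta$. This contradicts the claim.

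Hence $\kappa$ is integrable and $z$ converges. Then $u\to\bar u$, and $x\to\pi_\theta(\bar u)$ by Lemma \ref{lem1}. Integrability of $\kappa$ forces $\beta_\theta(\bar u)\ge2\delta-\eta/3>0$, so $\bar u\in\mathcal A_\theta$. Without noise, the limit of a trajectory of the autonomous closed loop is an equilibrium.
\end{proof}

\begin{remark}
Condition (b) involves only steady-state data. The controller \eqref{final} estimates no parameter, and its order depends neither on the order of the plant nor on the dimension of $\Theta$. It establishes existence, and no claim is made about its speed. If $U$ is a box and $B$ is a finite union of boxes, all with rational vertices, (b) is algorithmically decidable. Indeed, Lemma \ref{lem4} reduces it to an extension problem in the stable range, which is solved in \cite{CAD}.
\end{remark}

\begin{remark}\label{rem2}
Some restriction on the controller state is essential. Suppose only that every characteristic leaves $B$. Then \eqref{test} holds for suitable $\delta$ and test inputs. Let $\gamma$ be a periodic Lipschitz curve through these inputs. The argument of Step 4 shows that $\dot s=\epsilon\kappa$, $u=\gamma(s)$ regulates globally. Its state lives on a circle, or on the line without a uniform ultimate bound. Scanning at a speed set by the error is an old idea \cite{ORTASTBAR,TYU}, and we borrow it in \eqref{final}. Steps 1--3 show how to obtain such a scan on a convex state space.
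\end{remark}

\subsection{Controllers with unconfined state}
The integrator and the estimator in \cite{CIS} are not confined. We call a locally Lipschitz controller \eqref{con} on $\rea^N$ {\em ultimately bounded} if all closed-loop solutions exist for $t\ge0$ and satisfy $\limsup|z(t)|\le R$, with $R$ independent of $\theta$ and of the initial condition. Any claim of global practical stability, uniform over the family, implies this property.

\begin{proposition}\em\label{pro2}
Let Assumption \ref{ass1} hold. Suppose there is a continuous $\mathcal R:U\times\rea^p\to\rea^p$ such that $(u,\mathcal R(u,y))\in\mathcal X$ always, and $\mathcal R(u,y)=y$ on $\mathcal X$. Then for every ultimately bounded controller there is a confined controller whose rest set has the same intersection with $\mathcal X$.
\end{proposition}
\begin{proof}
Let $[u]$ be the point of $U$ nearest to $u\in\rea^m$, and define $\Phi$ by \eqref{Phi} for all $\zeta=(u,z)\in\rea^n$. If $\Phi(\zeta,y)=0$ and $([u],y)\in\mathcal X$, then $u\in U$ and $z$ belongs to a closed-loop equilibrium. Hence $|\zeta|<R_1$ for a fixed $R_1$. Fix one plant $\theta_0$, drop its subscript, and put $\Phi_0(\zeta):=\Phi(\zeta,Y([u]))$.

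We first show that $\Phi_0$ has degree one on large spheres, by a classical argument \cite{KRAZAB}. Let $F(x,z)$ be the closed-loop field and $F_t$ its flow. All its trajectories eventually remain in one compact set, so it has a compact attractor that attracts bounded sets \cite{HAL}. A large sphere contains no periodic point or equilibrium, and some $F_T$ maps it into the open ball that it bounds. The homotopy $(\mathrm{id}-F_t)/t$, $0\le t\le T$, shows that $-F$ has degree one. Therefore so does
$$
(x,u,z)\mapsto\big(-f(x,k),\ u-k,\ -g\big),
$$
where $k$ and $g$ are evaluated at $(z,h(x))$. We deform this map successively as follows.
\begin{itemize}
\item Replace $k$ inside $f$ by $[u]$, linearly.
\item Replace $-f(x,[u])$ by $x-\pi([u])$, through $(1+1/t)(x-\varphi_t(x,[u]))$ with $0\le t\le\infty$.
\item Replace $x$ inside $h$ by $\pi([u])$, linearly.
\item Replace $x-\pi([u])$ by $x$, linearly.
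\end{itemize}
The first three deformations preserve the zero set, and the last keeps it bounded. The final map is $(x,\Phi_0(\zeta))$, so $\Phi_0$ has degree one.

For $|\zeta|\le R_1+1$, put $s:=(|\zeta|-R_1)^+$ and
$$
\tilde\Phi(\zeta,y):=\Phi\big(\zeta,\ \mathcal R([u],(1-s)y+sY([u]))\big).
$$
This map has no zero with $|\zeta|\ge R_1$, and equals $\Phi_0$ for $|\zeta|=R_1+1$. By Hopf's degree theorem it extends, without zeros and independently of $y$, to the shell $R_1+1\le|\zeta|\le R_1+2$, with $\tilde\Phi=\zeta$ on the outer sphere. The controller $\dot\zeta=-\tilde\Phi(\zeta,y)$, with output $[u]$, is confined to this ball. For $([u],y)\in\mathcal X$, the zeros of $\tilde\Phi$ and $\Phi$ coincide.
\end{proof}

\section{Integral Control and the Fuel Cell System}
\label{sec4}
\subsection{Single-input plants}
Let $m=1$ and $U=[u_{\min},u_{\max}]$. The following lemma is a Popov-type low-gain estimate in the spirit of \cite{FLI}. It requires no monotonicity.

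\begin{lemma}\em\label{lem5}
Let Assumptions \ref{ass1} and \ref{ass2} hold. Let $\psi(u,y)$ be Lipschitz, with constant at most one in $y$, and let $\psi(u_{\min},\cdot)\ge0\ge\psi(u_{\max},\cdot)$. Put $\psi_\theta(u):=\psi(u,Y_\theta(u))$. If $0<\epsilon<\lambda/(c\ell_h)$, the controller
\begin{equation}\label{int}
\dot u=\epsilon\psi(u,y)
\end{equation}
gives $\tilde x\to0$ and $\psi_\theta(u)\to0$ from all initial conditions. If $\psi_\theta$ has only one zero, the corresponding equilibrium is globally asymptotically stable.
\end{lemma}
\begin{proof}
We have $\dot u/\epsilon=\psi_\theta(u)+\Delta$, with $|\Delta|\le\ell_h|\tilde x|$. Write $\|\cdot\|$ for the $\mathcal L_2$ norm on $[0,t]$. Assumption \ref{ass2} gives
$$
\|\tilde x\|\le\frac{c}{\sqrt{2\lambda}}|\tilde x(0)|+\frac c\lambda\|\dot u\|.
$$
Let $\Psi$ be a primitive of $-\psi_\theta$, and let $\mu:=1/\epsilon-c\ell_h/\lambda>0$. Multiplying the first identity by $\dot u$, integrating and using Young's inequality, we get
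\begin{equation}\label{popov}
\Psi(u(t))+\frac\mu2\|\dot u\|^2\le\Psi(u(0))+\frac{c^2\ell_h^2}{4\lambda\mu}|\tilde x(0)|^2 .
\end{equation}
Since $\Psi$ is bounded, $\dot u\in\mathcal L_2$. By Assumption \ref{ass2}, $\tilde x\in\mathcal L_2$ and $\tilde x\to0$. Then $\psi_\theta(u(t))$ is square integrable. It is also uniformly continuous, because $\dot u$ is bounded, so it tends to zero.

If the zero $u^\star$ is unique, the signs of $\psi_\theta$ at the endpoints make it the strict minimizer of $\Psi$. For initial states near the equilibrium, \eqref{popov} keeps $|u-u^\star|$ and $\|\dot u\|$ small. Assumption \ref{ass2} then keeps $|\tilde x|$ small.
\end{proof}

\begin{proposition}\em\label{pro3}
Let $m=1$, let Assumptions \ref{ass1} and \ref{ass2} hold, and let $0<\epsilon<\lambda/(c\ell_h)$. For every confined controller, of any order, there is a first-order controller \eqref{int} with the following properties for every $\theta$.
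\begin{itemize}
\item[(i)] The two closed loops have the same equilibrium values of $(x,u)$.
\item[(ii)] Under \eqref{int}, every trajectory approaches the set of these equilibria. If there is only one, it is globally asymptotically stable.
\end{itemize}
In particular, for an arbitrary specification, if some confined controller is sound then one integrator regulates globally.
\end{proposition}
\begin{proof}
Let $S$ be the rest set of the given controller. By Fact \ref{fac1} and Lemma \ref{lem3}, $S$ meets every path in $U\times\rea^p$ that joins $u=u_{\min}$ to $u=u_{\max}$. The complement of $S$ in this strip is relatively open, so its components are path connected. Hence none of them touches both ends.

Define $\psi:=\dist((u,y),S)$ on the components that touch $u=u_{\min}$, and $\psi:=-\dist((u,y),S)$ elsewhere. A segment joining different components crosses $S$, so $\psi$ is $1$-Lipschitz. It has the signs required in Lemma \ref{lem5}, and its zero set is $S$. This gives (i), and the lemma gives (ii).
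\end{proof}

\begin{remark}
The set $S$ plays the role of a load line. A single-input specification is achievable exactly when some closed set that avoids $B$ separates the two ends of the input range. Proposition \ref{pro3} is a converse to the classical low-gain theorems. Once the integrated signal is chosen properly, higher order and adaptation may improve the transient, but they cannot enlarge the set of solvable problems.
\end{remark}

\subsection{The range of achievable output voltages}
For system \eqref{fc}, with $V_\theta(u)$ as in Lemma \ref{lem2}, define
$$
V^-:=\min_{u\in U}\max_{\theta\in\Theta}V_\theta(u),\qquad V^+:=\max_{u\in U}\min_{\theta\in\Theta}V_\theta(u).
$$
Let $u^-$ and $u^+$ be inputs that attain these values.

\begin{proposition}\em\label{pro4}
Consider \eqref{fc} with any number of stacks and independent uncertainties.
\begin{itemize}
\item[(i)] Every confined controller, even with full state measurement, has for some $\theta$ a closed-loop equilibrium with $v_o\le V^+$, and for some $\theta$ one with $v_o\ge V^-$. If the sets $\mathcal D_j$ are connected, the same holds for every ultimately bounded controller.
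\item[(ii)] If $V^-\le v^\star\le V^+$, then for all sufficiently small $\epsilon>0$ the controller
\begin{equation}\label{fccon}
\dot s=\epsilon\big[\sat_{[0,1]}(s+v^\star-v_o)-s\big],\qquad u=(1-s)u^-+su^+,\qquad s\in[0,1],
\end{equation}
gives $v_o\to v^\star$ for every $\theta$ and all initial conditions.
\end{itemize}
Within these classes of controllers, global regulation of $v_o$ to $v^\star$ is therefore possible {\em if and only if}
\begin{equation}\label{iff}
V^-\le v^\star\le V^+ .
\end{equation}
\end{proposition}
\begin{proof}
(i) Let $\underline d_j$ and $\overline d_j$ be the pointwise minimum and maximum of $\mathcal D_j$. They are non-negative, non-increasing and $\ell$-Lipschitz. Consider the {\em envelope plant} $(\underline d,\overline r,\overline G)$, which need not belong to the family, and let $\underline\pi(u)$ be its equilibrium.

Fix $u$, and let $v_j$ be the stack voltages at $\underline\pi(u)$. By compactness, some $d_j\in\mathcal D_j$ satisfies $d_j(v_j)=\underline d_j(v_j)$. So $\underline\pi(u)$ is also the equilibrium of an admissible plant, which depends on $u$. By the monotonicity in Lemma \ref{lem2}, its output voltage is $\min_\theta V_\theta(u)\le V^+$.

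The graph of $\underline\pi$ is thus a compact subset of $\mathcal X$, and by Fact \ref{fac1} it is not stably inessential. By Lemma \ref{lem3}, it meets the rest set of every confined controller. This gives the first equilibrium. The envelope plant $(\overline d,\underline r,\underline G)$ gives the second.

Now let the sets $\mathcal D_j$ be connected, and restrict the family to $(r,G)=(\overline r,\overline G)$. Given $(u,y)$, let $\iota_j$ be the inductor current components of $y$. Define $\mathcal R(u,y)$ as the equilibrium of the plant with curves
$$
v\mapsto\mathrm{median}\{\underline d_j(v),\ \iota_j,\ \overline d_j(v)\}.
$$
It is continuous by Lemma \ref{lem2}. By connectedness, every value between $\underline d_j(v)$ and $\overline d_j(v)$ is taken at $v$ by a member of $\mathcal D_j$. Hence $(u,\mathcal R(u,y))$ is an operating point of the restricted family. If $(u,y)$ is such an operating point, the median equals $\iota_j$ at its $j$th stack voltage, so $\mathcal R(u,y)=y$. Proposition \ref{pro2} now reduces the claim to the confined case. The same argument applies with $(\underline r,\underline G)$.

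(ii) With $s$ as input, the plant is a single-input family that satisfies Assumptions \ref{ass1} and \ref{ass2}. The bracket in \eqref{fccon} satisfies the hypotheses of Lemma \ref{lem5}. It vanishes only if $v_o=v^\star$, or $s=1$ and $v_o<v^\star$, or $s=0$ and $v_o>v^\star$. The last two cases cannot occur in steady state, because $V_\theta(u^-)\le v^\star\le V_\theta(u^+)$. Lemma \ref{lem5} gives $v_o\to v^\star$.
\end{proof}

\begin{remark}
Each plant, taken separately, can reach any voltage up to $\min_\theta\max_uV_\theta(u)$ that is not below its own minimum. A common controller is limited to the max-min $V^+$, which a constant input already guarantees as a lower bound. If the envelopes belong to $\mathcal D_j$, as happens for the known curve of \cite{CIS}, then \eqref{iff} just says that each plant can reach $v^\star$. A gap appears only when curves cross. Correlated uncertainties and current limits are not covered by Proposition \ref{pro4}, but with a positive tolerance they fall under Proposition \ref{pro1}.
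\end{remark}

\section{Examples}
\label{sec5}
The three examples below are solved in closed form.

\subsection{Stacks with the same power rating}
Take $m=1$, known $r$ and $G$, and the curves
$$
d_a(v)=\frac{(aE-v)^+}{a^2R_0-r},\qquad a\in[1,\Lambda],\qquad R_0>r .
$$
The equilibrium equations give
$$
V_a(u)=\frac{aEu}{u^2+a^2R_0G}=V_{\max}\frac{2\chi}{1+\chi^2},\qquad\chi:=\frac{u}{a\sqrt{R_0G}},\qquad V_{\max}:=\frac{E}{2\sqrt{R_0G}} .
$$
Assume that $U$ contains $[\sqrt{R_0G},\Lambda\sqrt{R_0G}]$, so that every stack can produce $V_{\max}$. The function $2\chi/(1+\chi^2)$ is unimodal and invariant under $\chi\mapsto1/\chi$. Hence
$$
u^+=\sqrt{\Lambda R_0G},\qquad V^+=\frac{2\sqrt\Lambda}{1+\Lambda}V_{\max}.
$$
Only the fraction $4\Lambda/(1+\Lambda)^2$ of the common maximum power can be guaranteed.

For instance, let $1/G=4.608\,\Omega$ and $r=0.1\,\Omega$ as in \cite{CIS}. Let $E=36$ V, $R_0=0.288\,\Omega$, $\Lambda=2$ and $U=[0.1,1]$. Then $V_{\max}=72$ V, $V^-\approx49.7$ V and $V^+\approx67.9$ V. For $v^\star=70$ V, every stack has two assignable equilibria. Nevertheless, any confined or ultimately bounded controller has, for some stack, an equilibrium with an error above $2$ V. No choice of estimator removes it.

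\subsection{An obstruction that no envelope detects}
Let $U$ and $\Theta$ be the unit disc of $\mathbb C$. Consider $\dot x=-x+u^2-\theta$, $y=x$, with the loose specification $|u^2-\theta|<1$. For every continuous $\theta(\cdot):U\to\Theta$, the equation $u^2=\theta(u)$ has a solution, by a degree argument. So no characteristic pieced together from the family lies in $B$.

However, $B$ contains the M\"obius band
$$
\mathcal M=\{(se^{it},e^{2it}):s\in[-1,1],\ t\in\rea\},
$$
which corresponds to $\theta=(s^2-1)e^{2it}$. Its boundary projects homeomorphically onto $\partial U$. For every $N$, the projection of the boundary of $\mathcal M\times[-1,1]^N$ onto $\partial D$ therefore has degree one modulo two, and cannot be extended. Every confined controller has, for some $\theta$, an equilibrium with error at least one.

\subsection{Degree and cohomology do not decide solvability}
Let $U$ and $\Theta$ be the unit balls of $\rea^3$ and $\rea^4$, and let $\dot x=\theta-x$, $y=x$. Let $H:\Theta\to U$ be the radial extension of a map $\mathbb S^3\to\mathbb S^2$ of Hopf invariant $j$. The specification is $u\ne H(\theta)$.

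The set $B$ is a four-dimensional ball, so the relative cohomology of $B$ in degree three vanishes for every $j$. It is $N$-inessential exactly when the $N$-fold suspension of the given map is null-homotopic. Recall that $\pi_3(\mathbb S^2)=\mathbb Z$, and that suspension reduces the Hopf invariant modulo two \cite[Ch. 4]{HAT}. By Proposition \ref{pro1}, the problem is solvable by a confined controller if and only if $j$ is even.

For $j=2$ the set $B$ is not $0$-inessential. The proof of Lemma \ref{lem3}, with $\Phi=-\psi$, then excludes all confined controllers of the form $\dot u=\psi(u,y)$. Thus Proposition \ref{pro3} does not extend to several inputs, and the additional dimensions in Definition \ref{def1} are needed.

\section{Concluding Remarks}
\label{sec6}
For a compact family of stable plants and an open specification, global regulation by a confined continuous controller is possible exactly when unwanted equilibria can be excluded, and this is decided by one stable cohomotopy condition. With one input and exponential stability, a single integrator is enough. For fuel cell/boost converter systems with independent uncertainties, the achievable voltages are given by \eqref{iff}. Going beyond them requires leaving the classes considered here, for example with switching, a clock, or the circular state of Remark \ref{rem2}.

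Three questions remain open. The first is whether the tolerance can be reduced to zero for general multi-input plants. The second is what further condition ensures Lyapunov stability in that case. The third is the best achievable speed of convergence, which our slow controllers do not address.

\begin{thebibliography}{99}
\bibitem{CIS} R. Cisneros, R. Ortega, C. A. Beltr\'an, D. Langarica-C\'ordoba and L. H. D\'iaz-Saldierna, ``Output voltage regulation of a fuel cell/boost converter system: A PI-PBC approach,'' arXiv:2302.08697, 2023.
\bibitem{HER} M. Hern\'andez-G\'omez, R. Ortega, F. Lamnabhi-Lagarrigue and G. Escobar, ``Adaptive PI stabilization of switched power converters,'' {\em IEEE Trans. Control Syst. Technol.}, vol. 18, no. 3, 2010.
\bibitem{BEL} C. A. Beltr\'an, R. Cisneros, D. Langarica-C\'ordoba, R. Ortega and L. H. D\'iaz-Saldierna, ``Exploiting monotonicity to design an adaptive PI passivity-based controller for a fuel-cell system,'' arXiv:2406.05350, 2024.
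\bibitem{DESLIN} C. A. Desoer and C.-A. Lin, ``Tracking and disturbance rejection of MIMO nonlinear systems with PI controller,'' {\em IEEE Trans. Autom. Control}, vol. 30, no. 9, 1985.
\bibitem{SIM} J. W. Simpson-Porco, ``Analysis and synthesis of low-gain integral controllers for nonlinear systems,'' arXiv:2003.01348, 2020.
\bibitem{ZON} D. Zonetti, G. Bergna-Diaz, R. Ortega and N. Monshizadeh, ``PID passivity-based droop control of power converters: Large-signal stability, robustness and performance,'' {\em Int. J. Robust Nonlinear Control}, vol. 32, 2022.
\bibitem{ZHA} C. Zhao, J. Zhu and L. Guo, ``Necessary and sufficient criteria for global PID regulation of nonlinear uncertain system,'' arXiv:2610.32703, 2026.
\bibitem{MOR} M. Morari, ``Robust stability of systems with integral control,'' {\em IEEE Trans. Autom. Control}, vol. 30, no. 6, 1985.
\bibitem{LOV} R. J. Lovelett, Y. M. Psarellis, I. G. Kevrekidis and M. Morari, ``A note on the control of processes exhibiting input multiplicity,'' arXiv:2210.01965, 2022.
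\bibitem{BRO} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in {\em Differential Geometric Control Theory}. Birkh\"auser, 1983.
\bibitem{COR} J.-M. Coron, ``A necessary condition for feedback stabilization,'' {\em Syst. Control Lett.}, vol. 14, 1990.
\bibitem{KVAKOD} M. D. Kvalheim and D. E. Koditschek, ``Necessary conditions for feedback stabilization and safety,'' arXiv:2106.00215, 2021.
\bibitem{BELKO} M.-A. Belabbas and J. Ko, ``Dynamic global feedback stabilization: Why do the twist?'' arXiv:2404.18380, 2024.
\bibitem{HOL} W. Holszty\'nski, ``Universal mappings and fixed point theorems,'' {\em Bull. Acad. Polon. Sci.}, vol. 15, 1967.
\bibitem{FRAKRC} P. Franek and M. Kr\v{c}\'al, ``Robust satisfiability of systems of equations,'' {\em J. ACM}, vol. 62, no. 4, 2015.
\bibitem{LARDIC} J. Larminie and A. Dicks, {\em Fuel Cell Systems Explained}, 2nd ed. Wiley, 2003.
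\bibitem{KEL} M. Kelemen, ``A stability property,'' {\em IEEE Trans. Autom. Control}, vol. 31, no. 8, 1986.
\bibitem{SPA} E. H. Spanier, {\em Algebraic Topology}. McGraw-Hill, 1966.
\bibitem{CAD} M. \v{C}adek, M. Kr\v{c}\'al, J. Matou\v{s}ek, L. Vok\v{r}\'inek and U. Wagner, ``Polynomial-time computation of homotopy groups and Postnikov systems in fixed dimension,'' {\em SIAM J. Comput.}, vol. 43, no. 5, 2014.
\bibitem{ORTASTBAR} R. Ortega, A. Astolfi and N. E. Barabanov, ``Nonlinear PI control of uncertain systems: An alternative to parameter adaptation,'' {\em Syst. Control Lett.}, vol. 47, 2002.
\bibitem{TYU} I. Tyukin, E. Steur, H. Nijmeijer and C. van Leeuwen, ``Nonuniform small-gain theorems for systems with unstable invariant sets,'' {\em SIAM J. Control Optim.}, vol. 47, no. 2, 2008.
\bibitem{KRAZAB} M. A. Krasnosel'skii and P. P. Zabreiko, {\em Geometrical Methods of Nonlinear Analysis}. Springer, 1984.
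\bibitem{HAL} J. K. Hale, {\em Asymptotic Behavior of Dissipative Systems}. AMS, 1988.
\bibitem{FLI} T. Fliegner, H. Logemann and E. P. Ryan, ``Low-gain integral control of continuous-time linear systems subject to input and output nonlinearities,'' {\em Automatica}, vol. 39, 2003.
\bibitem{HAT} A. Hatcher, {\em Algebraic Topology}. Cambridge University Press, 2002.
\end{thebibliography}
\end{document}
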